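# Algorithmic Stability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm generalizes uniformly over all bounded losses exactly when its output is nearly independent of a random training example. We ask how close to independence an algorithm can come if it also has to learn. For every nontrivial problem in Vapnik's general setting, we prove that the answer is governed by the sample complexity $N(\alpha)$. With $m$ examples and excess risk $\alpha$, the least possible dependence is $\Omega(\alpha N(4\alpha)/(m\log m))$ and at most $N(\alpha)/m$. Both ends are attained. The lower bound holds even for the ordinary generalization gap. It comes from a reduction: a learner that overfits very little remains accurate when its training set is manufactured from a few real examples by a Pólya urn. We draw several consequences. At fixed accuracy, replicability nearly squares the sample complexity of every problem. In realizable classification, the optimal dependence is $\Theta(1/(m\log m))$ for classes of finite Littlestone dimension and $\Theta(1/m)$ for all other learnable classes.

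## 1 Introduction

We ask two things of a learning algorithm. Its hypothesis should have a nearly optimal true risk, and its training error should be an honest report of that risk. Alabdulmohsin [1] described the second requirement exactly, in a strong form. Let $\eta$ be the total variation distance from independence between the hypothesis and a random training example, maximized over data distributions. Then $\eta$ equals the largest expected generalization gap over all bounded losses. It is also the advantage of the best membership test that knows the distribution. Hence, with $m$ training examples, $m\eta$ measures how many of them the hypothesis exposes.

Several ways of making $\eta$ small are given in [1]: post-processing, added noise, a smaller observation space, and a smaller hypothesis space. These are sufficient conditions, and they take no account of accuracy. An algorithm that ignores its data has $\eta=0$. How stable can an algorithm be if it must also learn, and which property of the problem decides this?

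One crude method is always available. If $N(\alpha)$ examples suffice for excess risk $\alpha$, we can keep that many and discard the rest, which gives $\eta\le N(\alpha)/m$. Our main result is that no method does much better, on any problem. If $n=N(4\alpha)-1\ge1$, the optimal value $\eta^*(m,\alpha)$ satisfies

$$\frac{\alpha\, n}{4m\ln(1+2m/n)}\;\le\;\eta^*(m,\alpha)\;\le\;\frac{N(\alpha)}{m}. \tag{1}$$

No convexity, uniform convergence, or combinatorial dimension is assumed. Moreover, the lower bound is witnessed by the problem's own loss. Every accurate learner overfits by at least this amount on some distribution.

The logarithm in (1) is necessary. It reflects a way of using abundant data that beats subsampling. In realizable classification, this gain is available exactly for the classes that are learnable online.

We first review earlier work and fix definitions. We then prove (1), and afterward examine its consequences for data processing, the observation space, and the hypothesis space.

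## 2 Related Work

Shalev-Shwartz et al. [2] used subsampling to show that every learnable problem has a stable learner. For binary classes of VC dimension $d$, Dagan and Feldman [3] showed that the optimal *worst-case* stability of predictions is $\tilde\Theta(d/(\alpha m))$. Their lower bound does not apply to the average-case notion of [1]. Indeed, Theorem 3 below goes under it.

Lower bounds on average-case dependence are known for particular problems. They include tracing for mean estimation and selection [4, 5], traceability in convex optimization [6, 7], and memorization in long-tailed models [8]. Voitovych et al. [7] ask in which settings a constant fraction of the sample must be traceable. At fixed accuracy, and with membership advantage as the measure, (1) shows that this happens in every setting when $m=O(N(4\alpha))$. The attacks in [4, 7] also have small false-positive rates, which we do not claim.

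Our Lemma 2 is the conjugacy of the Dirichlet process [9]. For a known uniform base measure, it is essentially the Beta fingerprinting lemma of [5]. The new step is to take the *unknown data distribution* as the base measure. The hard instance can then be simulated from few examples, so that the fingerprinting argument becomes a learning algorithm.

For replicable learning [10], Bun et al. [11] proved a lower bound of $\tilde\Omega(d^2)$ in agnostic classification. The strongest realizable lower bound that we know of is close to $(\log|\mathcal C|)^{3/2}$, for a specially constructed class $\mathcal C$ [12]. Corollary 1 gives a nearly quadratic bound for every problem, realizable ones included.

Finally, finite Littlestone dimension characterizes both online learnability [13] and private learnability [14, 15]. We borrow the Ramsey argument of [14] and the idea of irreducible classes from [16, 17]. Random thresholds and random orderings of hypotheses appear in [10, 11].

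## 3 Preliminaries

The observation space $\mathcal Z$ is countable. The hypothesis space $\mathcal H$ is a measurable space, and the loss $L(z;h)\in[0,1]$ is measurable in $h$. We write $R(h;P)=\mathbb E_{Z\sim P}L(Z;h)$ and $R^*(P)=\inf_h R(h;P)$.

**Definition 1** (Learning Problem). *A problem consists of $\mathcal Z,\mathcal H,L$ and a nonempty family $\mathcal P$ of distributions on $\mathcal Z$. We require that if $P\in\mathcal P$, then every distribution supported within the support of $P$ is also in $\mathcal P$.*

Vapnik's general setting is the case in which $\mathcal P$ contains all distributions. Another case is *realizable classification* of a class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. Here $\mathcal Z=\mathcal X\times\{0,1\}$, $\mathcal H=\{0,1\}^{\mathcal X}$, and the loss is zero-one. The family $\mathcal P$ consists of the distributions on which some member of $\mathcal C$ has zero risk.

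A learner $\mathcal L$ is a randomized map from $m$ i.i.d. examples to a hypothesis $H$. Let $Z_{trn}$ be a uniformly chosen training example. Shuffling the input does not change the law of $(H,Z_{trn})$, so we may take learners to be permutation invariant whenever convenient.

**Definition 2** (Accuracy). *A learner is $\alpha$-accurate if $\mathbb E\,R(H;P)\le R^*(P)+\alpha$ for all $P\in\mathcal P$. The sample complexity $N(\alpha)$ is the least $m\ge1$ for which such a learner exists.*

**Definition 3** (Gap and Instability). *Define*

$$\mathrm{gen}_P(\mathcal L)=\mathbb E\,[R(H;P)-L(Z_{trn};H)],\qquad \mathrm{gen}(\mathcal L)=\sup_{P\in\mathcal P}\mathrm{gen}_P(\mathcal L),$$

$$\eta(\mathcal L)=\sup_P\big\|\mathbb P(H,Z_{trn})-\mathbb P(H)\,\mathbb P(Z_{trn})\big\|_{TV},$$

*where the last supremum is over all distributions on $\mathcal Z$. Let $\eta^*(m,\alpha)$ be the infimum of $\eta(\mathcal L)$ over $\alpha$-accurate learners with $m$ examples.*

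In the notation of [1], $\eta(\mathcal L)=1-\mathbb S(\mathcal L)$. Since the loss lies in $[0,1]$, we have $\mathrm{gen}(\mathcal L)\le\eta(\mathcal L)$. Our lower bounds use only distributions in $\mathcal P$, while our upper bounds on $\eta$ hold for all distributions.

**Lemma 1.** *(a) If $\mathcal L$ reads only a random set of positions, chosen independently of the data and of expected size $k$, then $\eta(\mathcal L)\le k/m$.*

*(b) If, for every $P$, there is an $H'$ independent of $Z_{trn}$ with $\mathbb P(H\ne H')\le\delta$, then $\eta(\mathcal L)\le2\delta$.*

*Proof.* For (a), condition on whether the position of $Z_{trn}$ is read. In both cases $Z_{trn}$ has law $P$, and in the unread case it is independent of $H$. For (b), replacing $H$ by $H'$ moves each of the two laws in Definition 3 by at most $\delta$, and makes them equal. $\square$

## 4 Main Results

Our tool is a way of stretching a few examples into a full training set.

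**Definition 4** (Pólya Resampling). *Given $\mathcal L$ and $\theta>0$, the learner $\mathcal L_\theta$ builds a sequence $Y_1,\dots,Y_m$. For $i=0,\dots,m-1$, with probability $\theta/(\theta+i)$ it lets $Y_{i+1}$ be the next unread training example. Otherwise, it lets $Y_{i+1}$ be a copy of a uniformly chosen term among $Y_1,\dots,Y_i$. It outputs $\mathcal L(Y_1,\dots,Y_m)$.*

The number $K$ of examples read is independent of the data, and

$$\mathbb E[K-1]=\sum_{i=1}^{m-1}\frac{\theta}{\theta+i}\le\theta\ln(1+m/\theta). \tag{2}$$

Suppose that the fresh examples have law $P$, and continue the sequence indefinitely. Blackwell and MacQueen [9] proved that there is a random distribution $Q$, the Dirichlet process with parameter $\theta P$, such that the $Y_i$ are i.i.d. from $Q$ conditionally on $Q$. In particular, $\mathbb E\,Q=P$. Hence $Q$ is almost surely supported within the support of $P$, and $P\in\mathcal P$ implies $Q\in\mathcal P$.

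Thus $\mathcal L$ receives a legitimate i.i.d. sample, although from the wrong distribution. The next lemma computes the cost of this substitution.

**Lemma 2.** *If $H$ is the output of $\mathcal L_\theta$ on examples from $P$, then*

$$\mathbb E\,R(H;P)=\mathbb E\,R(H;Q)+\frac m\theta\,\mathbb E\,\mathrm{gen}_Q(\mathcal L).$$

*Proof.* We compute $\mathbb E\,L(Y_{m+1};H)$ in two ways. Conditioning on $Q$ and $H$ gives $\mathbb E\,R(H;Q)$. Conditioning on $Y_1,\dots,Y_m$ and $H$, the urn rule gives

$$\mathbb E\,R(H;Q)=\frac{\theta\,\mathbb E\,R(H;P)+\sum_{i\le m}\mathbb E\,L(Y_i;H)}{\theta+m}.$$

Given $Q$, the sample is i.i.d. from $Q$. The sum therefore equals $m\,\mathbb E\,R(H;Q)-m\,\mathbb E\,\mathrm{gen}_Q(\mathcal L)$. Rearranging proves the identity. $\square$

**Example 1.** Consider agnostic classification on $d$ points, with all labelings allowed. Let $P$ be uniform on the $2d$ labeled points, and let $\theta=2d$. Every hypothesis has risk $1/2$ under $P$. Under $Q$, the conditional label probabilities are uniform on $[0,1]$ and independent of the marginal, so $\mathbb E\,R^*(Q)=1/4$.

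Lemma 2 now gives the familiar fingerprinting bound $\mathrm{gen}(\mathcal L)\ge d/(4m)$ for every $\frac18$-accurate learner. Since $N(1/8)=O(d)$, the upper bound in (1) is attained up to a constant. Multiplying the loss by $8\alpha$ leaves instability unchanged, and gives the same conclusion at any $\alpha\le1/8$.

We now let $P$ be the unknown distribution. The result converts ordinary generalization, for one loss, into stability.

**Theorem 1.** *Let $\mathcal L$ be $\alpha$-accurate with $m$ examples, and suppose that $\mathrm{gen}(\mathcal L)\le\gamma$ for some $\gamma>0$. Fix $\beta>0$ and set $\theta=m\gamma/\beta$. Then $\mathcal L_\theta$ is $(\alpha+\beta)$-accurate, and*

$$\eta(\mathcal L_\theta)\le\frac{\mathbb E K}{m}\le\frac1m+\frac\gamma\beta\ln\Big(1+\frac\beta\gamma\Big).$$

*Proof.* Let $P\in\mathcal P$. For every $h$ we have $\mathbb E\,R^*(Q)\le\mathbb E\,R(h;Q)=R(h;P)$, so $\mathbb E\,R^*(Q)\le R^*(P)$. Applying the accuracy of $\mathcal L$ conditionally on $Q$ gives $\mathbb E\,R(H;Q)\le R^*(P)+\alpha$. The last term of Lemma 2 is at most $m\gamma/\theta=\beta$. The bound on $\eta$ follows from Lemma 1(a) and (2). $\square$

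In other words, a learner whose gap is far below its accuracy did not need most of its data. Comparing this with the sample complexity gives our main theorem.

**Theorem 2.** *Consider any problem, any $\alpha>0$, and any $m\ge N(\alpha)$. Suppose that $n=N(4\alpha)-1\ge1$. Every $\alpha$-accurate learner with $m$ examples satisfies*

$$\eta(\mathcal L)\ge\mathrm{gen}(\mathcal L)\ge\frac{\alpha\,n}{4m\ln(1+2m/n)}.$$

*Some $\alpha$-accurate learner with $m$ examples satisfies $\eta(\mathcal L)\le N(\alpha)/m$.*

*Proof.* The second statement is Lemma 1(a), applied to a learner that reads $N(\alpha)$ examples.

For the first, put $y=2m/n$ and $\ell=\ln(1+y)$. Suppose that $\mathrm{gen}(\mathcal L)\le\gamma$, where $\gamma=\alpha n/(4m\ell)$. Apply Theorem 1 with $\beta=\alpha$, so that $\theta=n/(4\ell)$ and $\mathcal L_\theta$ is $2\alpha$-accurate. Since $2\ln(1+y)<2+y$, inequality (2) gives

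$$\mathbb E[K-1]\le\frac n{4\ell}\ln(1+2\ell y)<\frac n{4\ell}\ln\big((1+y)^2\big)=\frac n2 .$$

By Markov's inequality, $K\le n$ with probability at least $1/2$. This event depends only on the coins of the urn, so a learner can draw those coins conditionally on it. Excess risk is nonnegative, so the conditioning at most doubles its expectation. We obtain a $4\alpha$-accurate learner with $n<N(4\alpha)$ examples, a contradiction. $\square$

The lower bound is increasing in $n$. We may therefore substitute any positive lower estimate for $n$.

## 5 Interpreting the Optimal Stability

We now return to the three sources of stability studied in [1]. Along the way, we show that the lower bound in Theorem 2 is sharp.

### 5.1 Optimal Stability and Data Processing

Adding noise to the examples, reducing their dimension, and post-processing the hypothesis all produce learners. Theorem 2 applies to each of them.

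**Remark 1.** *Whatever instability such a method achieves at accuracy $\alpha$, discarding examples at random achieves it at accuracy $4\alpha$, up to a factor $O(\alpha^{-1}\log m)$, provided that $N(4\alpha)\ge2$.*

A stronger goal is to process away the dependence on the sample altogether. Call a learner *replicable* if, for every $P\in\mathcal P$, two runs with the same random seed and independent samples return the same hypothesis with probability at least $1/2$.

**Corollary 1.** *For any problem, let $n=N(12\alpha)-1\ge1$ and $t=\lceil\log_2(1/\alpha)\rceil$. A replicable $\alpha$-accurate learner with $m$ examples must satisfy*

$$m\ge\frac{\alpha^2n^2}{4t\,\ln^2(1+4tm/n)}.$$

*Proof.* We build a learner $\mathcal L'$ with $M=2tm$ examples. In each of $t$ rounds, it draws a new seed and runs the given learner on two new samples. It outputs the common hypothesis from the first round in which the runs agree, or a fixed hypothesis if there is no such round. Round $j$ is reached with probability at most $2^{1-j}$. Hence the expected excess risk is at most $2\alpha+2^{-t}\le3\alpha$.

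Fix $P\in\mathcal P$ and the seed of one round, and let $p$ be the law of the output of one run. The round returns $h$ with probability $p(h)^2$, and otherwise fails. Since $x\ln(1/x)\le1/e$, the entropy of its outcome is at most

$$\sum_h2p(h)^2\ln\frac1{p(h)}+\frac1e\le\frac3e .$$

By the chain rule, the entropy of the final output given all the seeds is at most $6/e$.

A learner with $M$ examples and output entropy $E$ has gap at most $\sqrt{E/(2M)}$ [1, Theorem 3; 18]. Applying this conditionally on the seeds and using Jensen's inequality gives $\mathrm{gen}(\mathcal L')\le\sqrt{3/(eM)}$. Theorem 2 at accuracy $3\alpha$ now gives

$$M\ge\frac{3e}{16}\cdot\frac{\alpha^2n^2}{\ln^2(1+2M/n)}.$$

The claim follows because $3e/16>1/2$. $\square$

For realizable classification with VC dimension $d\ge2$, the standard lower bound [19] is

$$N(\epsilon)\ge\frac{d-1}{8\epsilon}\qquad(\epsilon\le1/4). \tag{3}$$

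To see this, put mass $4\epsilon/(d-1)$ and a random label on each of $d-1$ shattered points, and the remaining mass on the last one. With $n$ examples, the expected risk is at least $2\epsilon(1-4\epsilon n/(d-1))$.

Consequently, replicable learning of any such class to a small constant error needs $\Omega(d^2/\log^2d)$ examples, even without label noise.

### 5.2 Optimal Stability and the Size of the Observation Space

On a finite observation space, [1] bounds the instability of every learner by $O(\sqrt{|\mathcal Z|/m})$. The next theorem gives the instability of the best accurate learner. It attains the lower end of (1) in all parameters at once.

**Theorem 3.** *Consider realizable classification of all labelings of $d\ge2$ points. For $\alpha\le1/64$ and $m\ge d/\alpha$,*

$$\eta^*(m,\alpha)=\Theta\Big(\frac{d}{m\ln(1+\alpha m/d)}\Big),$$

*with absolute constants.*

*Proof.* By (3), $N(4\alpha)-1\ge d/(128\alpha)$. Theorem 2 gives the lower bound.

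For the upper bound, let $T=\lfloor\alpha m/d\rfloor$ and $s=\sum_{t\le T}1/t$. Draw $t\in\{1,\dots,T\}$ with probability $1/(ts)$. Label $x$ by $1$ exactly when $(x,1)$ occurs at least $t$ times in the sample.

Under a realizable distribution, a test example is misclassified only if it is positive and occurs at most $t$ times among all $m+1$ examples. At most $dt$ positions have this property. By exchangeability, the expected risk is at most $dT/(m+1)\le\alpha$.

Under any distribution, let $H'$ be the output when $Z_{trn}$ is left out. Let $c_x$ be the number of occurrences of $(x,1)$. Then $H'\ne H$ requires $Z_{trn}=(x,1)$ and $t=c_x$ for some $x$. This has probability at most

$$\sum_{x:\,c_x\ge1}\frac{c_x}m\cdot\frac1{c_xs}\le\frac d{ms}.$$

Lemma 1(b) and $s\ge\ln(1+T)$ finish the proof. $\square$

The gain comes from spreading a threshold over logarithmically many scales. We next put this idea in a general form.

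Let $\mathcal G$ be a family of subsets of $\mathcal Z$ of VC dimension at most $v$, where $v\ge1$. Given $M\ge2$ examples, let $c_n(g)$ count how many of the first $n$ lie in $g$. Put $M_0=\lceil M/2\rceil$ and $\Delta=c_1v\ln M$, for a large absolute constant $c_1$. The relative VC inequalities [20, Theorem 5.1] imply that, with probability at least $1-M^{-2}$,

$$|c_n(g)-nP(g)|\le nP(g)/4+\Delta\quad\text{for all }g\in\mathcal G,\ n\in\{M_0,M\}. \tag{4}$$

Define $V_{j,n}=\{g\in\mathcal G:c_n(g)\le8^j\Delta\}$. A *random level with $J$ scales* is $V=V_{j,n}$, where $j\in\{0,\dots,J-1\}$ and $n\in\{M_0+1,\dots,M\}$ are independent and uniform.

**Lemma 3.** *On the event (4), every $g\in V$ has $P(g)\le8^J\Delta/M$.*

*Let $\phi$ be a random map on subfamilies of $\mathcal G$, independent of the examples and of $(j,n)$. Suppose that $\phi$ changes value at most $D$ times in expectation along any fixed decreasing chain of possible levels. Then leaving any given position out of the counts changes $\phi(V)$ with probability at most $3D/(JM)+M^{-2}$.*

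*Proof.* Assume (4), and let $t=8^j\Delta$. If $c_{M_0}(g)\le t$, then $\frac34M_0P(g)\le2t$, so $MP(g)\le16t/3$. This proves the first claim. It also gives $c_M(g)\le\frac54\cdot\frac{16}3t+t<8t$. Hence $V_{j,M_0}\subseteq V_{j+1,M}$, and all the levels form one chain:

$$V_{J-1,M_0}\supseteq\dots\supseteq V_{J-1,M}\supseteq V_{J-2,M_0}\supseteq\dots\supseteq V_{0,M}.$$

The pair $(V_{j,n-1},V_{j,n})$ is uniform among $J(M-M_0)\ge JM/3$ links of this chain. Therefore

$$\mathbb P\big(\phi(V_{j,n-1})\ne\phi(V_{j,n})\big)\le\frac{3D}{JM}+M^{-2}.$$

By exchangeability, leaving out a position $i\le n$ has the same probability of causing a change as leaving out position $n$. Leaving out a position $i>n$ has no effect. $\square$

We will construct $\phi$ from *random priorities*, which are i.i.d. uniform numbers attached to the elements of a countable set. For finite sets $\emptyset\ne F'\subseteq F$, the elements of least priority differ with probability $1-|F'|/|F|\le\ln(|F|/|F'|)$. Thus, along a monotone chain of nonempty sets of size at most $\Lambda$, the least element changes at most $\ln\Lambda$ times in expectation.

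One might suspect that the logarithm in Theorem 2 is needed only under a promise of realizability. It is also needed in Vapnik's original setting.

**Theorem 4.** *Fix $0<\alpha\le1/16$. For all sufficiently large $d$, there is a problem on a finite observation space, with all distributions allowed, such that $N(\alpha)=\Theta(d)$ and*

$$\eta^*(m,\alpha)=\Theta\Big(\frac d{m\ln m}\Big)\qquad\text{for }d^2\le m\le e^{\sqrt d}.$$

*The constants depend only on $\alpha$. In particular, $m\,\eta^*(m,\alpha)$ can be as small as $O(\sqrt{N(\alpha)})$.*

*Proof.* Januszkiewicz and Świątkowski [21] constructed finite flag-no-square pseudomanifolds in every dimension. Their construction was brought into learning theory in [22]. In graph terms, there is a finite graph with these properties:

- It has no induced 4-cycle.
- All its maximal cliques have $d$ vertices.
- Every clique of $d-1$ vertices lies in exactly two maximal cliques.

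Let $\mathcal Z$ be its vertex set, let $\mathcal H$ be its cliques (including the empty one), and let $L(z;h)=\mathbb I\{z\notin h\}$.

*Lower bound.* Let $P$ be uniform on a uniformly random maximal clique $\sigma$. A test vertex $z$ is missed by $n$ examples with probability at least $1-n/d$. Given this event, the sample, and $\sigma\setminus\{z\}$, the vertex $z$ is equally likely to be either of two nonadjacent vertices. A clique contains at most one of them. The expected risk is thus at least $(1-n/d)/2$, so $N(4\alpha)\ge d/2$, and Theorem 2 applies. Also $N(\alpha)=O(d)$, because $\mathcal H$ has VC dimension at most $d$.

*Two facts about the graph.* The common neighbors of two nonadjacent vertices form a clique, since otherwise there is an induced 4-cycle.

It follows that an induced subgraph on $b$ vertices has at most $1+\binom b2$ maximal cliques (a known fact; see [23]). Indeed, add its vertices one at a time. When $z$ is added, the count grows by the number of maximal cliques $h\ni z$ for which $h\setminus\{z\}$ was not previously maximal. For such an $h$, some earlier vertex $z'$ is adjacent to all of $h\setminus\{z\}$ and not to $z$. By maximality, $h\setminus\{z\}$ is the set of common neighbors of $z$ and $z'$ in the current subgraph. So $z'$ determines $h$.

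*The learner.* Let $\delta=\alpha/4$. Take disjoint parts $T,U,W$ of the sample, of sizes $r=\lceil\delta^{-2}\ln m\rceil$, $q=\lceil d/\delta\rceil$, and $M=\lfloor m/2\rfloor$. Write $P_T$ for the empirical distribution of $T$.

1. Among the cliques whose vertices all occur in both $T$ and $U$, let $\tau$ maximize $P_T$. Break ties in a fixed order.
2. Form a random level $V$ from $W$, with $\mathcal G$ the family of singletons. Take the largest $J$ for which $8^J\Delta/M\le\delta/(rq)$. Since $m\ge d^2$, we have $J=\Omega(\ln m)$. Let $B=\{z:\{z\}\notin V\}$, so that $|B|\le M$.
3. Let $A$ consist of the vertices in $B$ that are equal or adjacent to each vertex of $\tau$. If $A$ is a clique, output it. Otherwise, take the nonadjacent pair in $A$ of least random priority, and output its set of common neighbors.

*Accuracy.* The probability that some vertex of mass at most $\delta/(rq)$ occurs in both $T$ and $U$ is at most $\delta$. By Lemma 3, $\tau\subseteq B$ except with probability $\delta+M^{-2}\le2\delta$.

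When $\tau\subseteq B$, the output contains $\tau$. It is either a maximal clique within $B$, or the common neighborhood of a pair in $B$. These sets, together with the empty set, form a family of at most $m^2$ sets that is independent of $T$. By Hoeffding's lemma, the expected maximum of $P_T(h)-P(h)$ over this family is at most $\sqrt{(\ln m)/r}\le\delta$.

For an optimal clique $h^*$, we have

$$\mathbb E\,P_T(\tau)\ge P(h^*)-\sum_{z\in h^*}P(z)(1-P(z))^q\ge P(h^*)-d/q .$$

The expected excess risk is therefore at most $4\delta=\alpha$.

*Stability.* If the position of $Z_{trn}$ is in $T$, let $H'$ be a fixed hypothesis. Otherwise, let $H'$ be the output with that position left out. At most $r$ positions in $U$ can affect $\tau$, namely the sole occurrences of vertices of $T$.

For positions in $W$, fix $\tau$ and let $B$ increase. The output changes at most $d$ times while $A$ is a clique, once when it ceases to be one, and at most $2\ln m$ times in expectation afterward. Lemmas 3 and 1(b) give

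$$\eta=O\Big(\frac rm+\frac{d+\ln m}{m\ln m}\Big).$$

This is $O(d/(m\ln m))$ when $\ln m\le\sqrt d$. $\square$

### 5.3 Optimal Stability and the Complexity of the Hypothesis Space

Finally, we determine the optimal rate for every binary class. Recall the Littlestone dimension [13]. We have $\mathrm{Ldim}(\emptyset)=-1$, and $\mathrm{Ldim}(V)\ge0$ for nonempty $V$. For $r\ge0$, we have $\mathrm{Ldim}(V)\ge r+1$ exactly when the label of some point splits $V$ into two parts of dimension at least $r$.

**Theorem 5.** *Consider realizable classification of a class $\mathcal C$ with $|\mathcal C|\ge3$, and fix $0<\alpha<1/32$. As $m\to\infty$, exactly one of the following holds.*

1. *$\mathcal C$ has finite Littlestone dimension, and $\eta^*(m,\alpha)=\Theta(1/(m\ln m))$.*
2. *$\mathcal C$ has infinite Littlestone dimension but finite VC dimension, and $\eta^*(m,\alpha)=\Theta(1/m)$.*
3. *$\mathcal C$ has infinite VC dimension, and no $\alpha$-accurate learner exists.*

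*In case 1, the upper bound for large $m$ is $O(\mathrm{Ldim}(\mathcal C)^3/(m\ln m))$, with an absolute constant. In case 2, every $\alpha$-accurate learner has $\eta\ge(1-2\alpha)/(2m)$.*

For case 1, we need a choice of predictor that rarely changes as a subclass shrinks. We use the following variant of irreducibility [16, 17].

Let $d=\mathrm{Ldim}(\mathcal C)$, which bounds the VC dimension from above. By the $\epsilon$-net theorem [24], there is a positive integer $k=O(d)$ with the following property. For any distribution and any set family of VC dimension at most $d$, some set of at most $k$ points in the support meets every member of mass at least $1/2$.

Put $k_r=k2^{d-r}$. For $V\subseteq\mathcal C$, let $V[f,A]$ be the set of members of $V$ that agree with $f$ on $A$. For $0\le r\le d$, define

$$F_r(V)=\big\{f\in\{0,1\}^{\mathcal X}:\ \mathrm{Ldim}(V[f,A])\ge r\text{ whenever }|A|\le k_r\big\}.$$

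These sets are increasing in $V$, and $F_0(V)\supseteq V$. The *rank* of a nonempty $V$ is the largest $r$ for which $F_r(V)\ne\emptyset$.

**Lemma 4.** *If $V$ has rank $r$, then $|F_r(V)|\le(k2^d)^d$.*

*Proof.* We grow a tree of partial labelings $\pi$, starting from the empty one. Let $V_\pi$ be the set of members of $V$ that extend $\pi$. A node is a leaf if $\mathrm{Ldim}(V_\pi)\le r$.

Suppose instead that $\mathrm{Ldim}(V_\pi)=s>r$. At each $x$, at most one label preserves dimension $s$. We can therefore choose $g\in\{0,1\}^{\mathcal X}$ so that, for every $x$, restricting $V_\pi$ to the label $1-g(x)$ lowers its dimension. Since $F_s(V)$ is empty, there is a set $A=\{x_1,\dots,x_q\}$ with $q\le k_s$ and $\mathrm{Ldim}(V[g,A])<s$.

For each $i\le q$, create a child that agrees with $g$ on $x_1,\dots,x_{i-1}$ and disagrees at $x_i$. Create one more that agrees with $g$ on all of $A$. Discard any child that contradicts $\pi$. Every function extending $\pi$ extends some child, and every child has dimension less than $s$.

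Dimensions strictly decrease along each path. Hence the tree has at most $\prod_{s=r+1}^d(k_s+1)\le(k2^d)^d$ leaves, and each leaf labels at most $\sum_{s=r+1}^dk_s\le k_r-1$ points.

Suppose that two members of $F_r(V)$ extend the same leaf $\pi$ and differ at $x$. Apply the definition of $F_r(V)$ to the domain of $\pi$ together with $x$. Both labels of $x$ then leave dimension at least $r$ in $V_\pi$, so $\mathrm{Ldim}(V_\pi)\ge r+1$. This is a contradiction, so each leaf accounts for at most one member. $\square$

*Proof of Theorem 5.* Case 3 follows from (3). For finite VC dimension, $N(\alpha)$ is finite, and Theorem 2 gives $\eta^*=O(1/m)$.

*Lower bound in case 1.* Since $|\mathcal C|\ge3$, some two concepts agree at a point $x$ and differ at a point $x'$. Choose one of the two at random, and give each point mass $1/2$. With one example, the expected risk is at least $1/8>4\alpha$. Thus $N(4\alpha)\ge2$, and Theorem 2 gives $\eta^*\ge\alpha/(4m\ln(1+2m))$.

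*Upper bound in case 1.* Identify each concept with the set of examples that it misclassifies. Draw a random level $V\subseteq\mathcal C$, with $M=m$ and $v=d$. Take the largest $J$ for which $8^J\Delta/m\le\alpha/4$. For large $m$, we have $J\ge(\ln m)/3$.

If $V$ is empty, output the zero function. If $V$ has rank $r$, output the member of $F_r(V)$ of least random priority. Only countably many levels can occur, so by Lemma 4 only countably many priorities are needed.

Along a decreasing chain, the rank never increases. Counting the passage to the empty class, it drops at most $d+1$ times. While the rank equals $r$, the finite sets $F_r(V)$ decrease. The expected number of changes in the output is therefore at most

$$D=(d+1)\big(1+d\ln(k2^d)\big)=O(d^3).$$

Lemmas 3 and 1(b) give $\eta=O(d^3/(m\ln m))$.

For accuracy, let $P$ be realizable, so that $V$ is nonempty. On the event (4), every member of $V$ has risk at most $\alpha/4$. Suppose that the output $f$ has risk greater than $\alpha/2$, and condition $P$ on the mistakes of $f$. Each member of $V$ is correct on more than half of this conditional distribution. By the choice of $k$, there are at most $k$ mistakes of $f$ such that each member of $V$ is correct on one of them.

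Let $A$ be the set of their inputs. Then $V[f,A]$ is empty, which contradicts $f\in F_r(V)$. Hence the expected risk is at most $\alpha/2+m^{-2}\le\alpha$.

*Lower bound in case 2.* A class of infinite Littlestone dimension contains arbitrarily long threshold patterns [14]. That is, there are arbitrarily large finite ordered sets of points on which $\mathcal C$ realizes every nondecreasing labeling.

Fix a permutation-invariant $\alpha$-accurate learner, a number $\delta>0$, and an even integer $M$. Let $B$ be a set of $m+1$ points of such a pattern, let $0\le j\le m$, and let $y\in\{0,1\}^m$. Single out the point of $B$ that has $j$ points of $B$ below it. Let $p_B(j,y)$ be the probability that the learner labels this point $1$, when trained on the other points labeled by $y$ in increasing order.

Color $B$ by these numbers, rounded to multiples of $\delta$. By Ramsey's theorem, a sufficiently long pattern contains points

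$$a_0<s_1<a_1<\dots<s_M<a_M$$

whose $(m+1)$-subsets all have the same color. So there are numbers $p(j,y)$ with $|p_B(j,y)-p(j,y)|\le\delta$ for all such $B$.

Let $P$ be uniform on the examples $(s_i,\mathbb I\{i>M/2\})$. The average of $\mathbb E[H(s_w)-H(s_u)]$ over $u\le M/2<w$ equals $1-2\,\mathbb E\,R(H;P)$. Fix $u$ and $w$ for which this expectation is at least $1-2\alpha$. Define the test

$$\psi(s_i;H)=\mathbb I\{u<i<w\}\,\big(H(a_i)-H(a_{i-1})\big).$$

For every $H$, the mean of $\psi$ on a fresh example telescopes, and is at most $1/M$.

Except with probability $(m^2+2m)/M$, the training points are distinct and avoid $s_u$ and $s_w$. Condition on such a sample $S$, with label vector $y$. Let $j_u$ and $j_w$ count the training points below $s_u$ and $s_w$. For $j_u<j\le j_w$, the $j$-th smallest training point has expected test value at least $p(j,y)-p(j-1,y)-2\delta$. All other training points have test value zero. Summing,

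$$\mathbb E\Big[\sum_{z\in S}\psi(z;H)\,\Big|\,S\Big]\ge p(j_w,y)-p(j_u,y)-2m\delta\ge\mathbb E[H(s_w)-H(s_u)\mid S]-(2m+2)\delta .$$

Averaging over $S$, and accounting for the exceptional samples, gives

$$m\,\mathbb E\,\psi(Z_{trn};H)\ge1-2\alpha-(2m+2)\delta-\frac{(m+1)(m^2+2m)}M .$$

Since $(1+\psi)/2$ takes values in $[0,1]$, we have $2\eta\ge\mathbb E\,\psi(Z_{trn};H)-1/M$. Letting $\delta\to0$ and $M\to\infty$ yields $\eta\ge(1-2\alpha)/(2m)$. $\square$

Combined with [13, 14, 15], Theorem 5 shows that a class can be learned in the realizable setting with instability $o(1/m)$ exactly when it is learnable online, or equivalently with approximate differential privacy.

## 6 Conclusions

We showed that the sample complexity of a problem controls, from both sides, how stable an accurate learner can be. A learner with a very small generalization gap can be run on a Pólya urn, and then needs very few real examples. Hence every accurate learner must overfit, and at fixed accuracy subsampling is optimal up to a logarithm and a constant-factor change in accuracy. The same argument gives a nearly quadratic price for replicability in every problem. In realizable classification, the logarithm can be gained exactly when the Littlestone dimension is finite.

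These results have limits. The reduction needs a family of distributions that is closed under reweighting, so it does not cover a fixed marginal or a parametric model. Both ends of (1) are attained, so closing the gap for an individual problem requires more information than its sample complexity at the given accuracy. For Littlestone classes, we locate the coefficient of $1/(m\ln m)$ only between the order of the VC dimension and the cube of the Littlestone dimension.
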